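# Minimax Rates for Bidirectional GANs: The Latent Dimension Counts Half

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, how well a generator and a deterministic encoder learned from $n$ observations can match the two joint distributions of a bidirectional GAN (BiGAN) in the Dudley distance. For data near a set of dimension $s\ge3$ in $\mathbb R^d$ and a Gaussian or uniform reference on $\mathbb R^k$, the minimax error is

$$\min\{1,\ \sqrt s\,n^{-1/s}+\sqrt k\,n^{-2/k}\}.$$

Earlier upper bounds had exponent $1/(d+k)$ or $1/(s+k)$. The exponent $2/k$ comes from the birthday problem. It is attained by ReLU networks with zero empirical loss whose depth is chosen from the data. A data-dependent size is necessary: if the width and depth of the encoder are fixed in advance, however large, the best latent term is $\sqrt k\,n^{-1/k}$. Neither latent exponent improves when constants may depend on the target. The upper bound rests on a hashing construction that extracts from $n$ observations a rank statistic as uniform as one computed from $n^2$ observations.

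## 1 Introduction

A generative adversarial network (GAN) learns a map that turns a simple reference distribution into the data distribution (Goodfellow et al., 2014). Bidirectional variants also learn an encoder in the opposite direction, and require the two resulting joint distributions of data and code to agree. The encoder is deterministic in BiGAN (Donahue et al., 2017) and stochastic in adversarially learned inference (Dumoulin et al., 2017).

Optimal rates for unidirectional GANs are known in many settings (Liang, 2021; Huang et al., 2022). For BiGANs, Liu et al. (2021) gave the first error bound, of order $n^{-1/(d+k)}$ up to logarithms, where $d$ and $k$ are the data and latent dimensions. They asked whether the curse of dimensionality disappears for data near a low-dimensional manifold. Chakraborty and Bartlett (2024) replaced $d$ by an intrinsic dimension, assuming that a smooth generator and encoder match the joint distributions exactly. Three questions remain.

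(a) What is the optimal rate? Liu et al. regard their bound as nearly sharp by comparison with the rate for estimating a distribution on $\mathbb R^{d+k}$. That comparison does not give a lower bound, because the learner chooses both joint distributions.

(b) What is the cost of a latent dimension above the intrinsic dimension? This case arises naturally, since the intrinsic dimension is rarely known.

(c) Can the optimal rate be reached with network sizes prescribed before the data are seen, as in both analyses?

### 1.1 Contributions

We answer these questions with upper and lower bounds that agree up to universal constants.

1. The minimax rate is $\sqrt s\,n^{-1/s}+\sqrt k\,n^{-2/k}$. The ambient dimension does not appear, and the latent dimension affects the exponent exactly when $k>2s$.
2. For every sufficiently large encoder architecture fixed in advance, the minimax rate is $\sqrt s\,n^{-1/s}+\sqrt k\,n^{-1/k}$. Thus all prescribed architectures are polynomially suboptimal when $k>s$.
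3. The latent exponents are optimal even for a single fixed target. A known density bound $\Lambda$ removes $k$ from the exponent, but only if the encoder grows with $\Lambda$.

We also find the minimax rate when both distributions are unknown and the two sample sizes are arbitrary.

**Notation.** The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. Norms are Euclidean, $\rho(x,y)=\min\{1,\|x-y\|\}$, and $\sigma(u)=\max\{u,0\}$. We write $[n]=\{0,\dots,n-1\}$ and $u_n$ for the uniform distribution on $[n]$. The pushforward of $\nu$ by $g$ is $g_\#\nu$. The variables $X,X'\sim\mu$ and $Z\sim\nu$ are fresh draws, independent of everything else.

## 2 The bidirectional learning problem

### 2.1 Estimators and risk

Let $\mu$ be the target on $\mathbb R^d$ and $\nu$ the reference on $\mathbb R^k$. Let $\mathcal F^1$ be the class of 1-Lipschitz functions from $\mathbb R^{d+k}$ to $[-1,1]$. The Dudley distance is $d_{\mathcal F^1}(P,Q)=\sup_{f\in\mathcal F^1}\int f\,d(P-Q)$. A generator $g:\mathbb R^k\to\mathbb R^d$ and an encoder $e:\mathbb R^d\to\mathbb R^k$ have loss

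$$D(g,e)=d_{\mathcal F^1}\big((g,\mathrm{id})_\#\nu,\ (\mathrm{id},e)_\#\mu\big)\le 2 .$$

An *estimator* is a pair $(\hat g,\hat e)$ that is jointly measurable in its argument, an i.i.d. sample $X_1,\dots,X_n\sim\mu$, and an independent random seed. It may use full knowledge of $\nu$. Its *risk* is $\mathbb E D(\hat g,\hat e)$.

Given i.i.d. $Z_1,\dots,Z_n\sim\nu$, the empirical BiGAN problem is

$$\min_{g,e}\ \sup_f\ \frac1n\sum_{i=1}^n\big[f(g(Z_i),Z_i)-f(X_i,e(X_i))\big].\tag{2.1}$$

If $g(Z_i)=X_i$ and $e(X_i)=Z_i$ for all $i$, the pair has zero loss and solves (2.1) for every symmetric discriminator class. We call such a pair an *exact solution*.

### 2.2 Assumptions

**Assumption 1 (Reference).** The density of $\nu$ is at most 1, and $\mathbb E\|Z\|^4\le3k^2$.

The standard Gaussian and the uniform distribution on $[0,1]^k$ both qualify.

**Assumption 2 (Target).** Fix an integer $3\le s\le d$ and $\tau\in[0,1]$. The target has no atoms, and $\mathbb E\operatorname{dist}(X,\mathcal M)^2\le\tau^2$ for some set $\mathcal M$ that can be covered by $(\sqrt s/\epsilon)^s$ balls of radius $\epsilon$ for every $\epsilon\le1$.

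Let $\mathcal P$ be the class of these targets. The unknown set $\mathcal M$ can be, for example, any 1-Lipschitz image of $[0,1]^s$. The lower bounds use only the box

$$\mathcal X=[0,1)^s\times[0,\tau/\sqrt d)^{d-s},$$

whose second factor is read as $\{0\}$ if $\tau=0$. Let $\lambda$ be the uniform distribution on $\mathcal X$. Let $\mathcal Q\subset\mathcal P$ consist of the distributions having a density with respect to $\lambda$, and let $\mathcal Q_\Lambda$ consist of those with density at most $\Lambda$. If $\tau>0$ or $s=d$, every member of $\mathcal Q$ is absolutely continuous with bounded support, and so is an admissible target for Liu et al. (2021).

### 2.3 Network classes

Let $\mathcal{NN}(W,L)$ be the class of feedforward ReLU networks with at most $L$ hidden layers of at most $W$ units each. Weights are unrestricted. An estimator has *architecture* $(W,L)$ if its encoder always belongs to $\mathcal{NN}(W,L)$. Its generator may be arbitrary.

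## 3 Non-asymptotic minimax bounds

Throughout this section $n\ge4$. Theorems 3.1–3.4 use Assumption 1. We begin with unrestricted estimators.

**Theorem 3.1.** *If $\tau\le n^{-1/s}$, then*

$$\inf_{\hat g,\hat e}\ \sup_{\mu\in\mathcal P}\mathbb E D(\hat g,\hat e)\asymp\min\{1,\ \sqrt s\,n^{-1/s}+\sqrt k\,n^{-2/k}\}.$$

*The lower bound holds already on $\mathcal Q$. The upper bound is attained by ReLU networks that form an exact solution of (2.1).*

The first term is the familiar cost of estimating $\mu$. The second arises because $n$ observations can fail to reveal that $\mu$ consists of $n^2$ very narrow clusters. An encoder that does not resolve the clusters produces essentially $n^2$ codes. An encoder of prescribed size already fails on $2n$ clusters, even though the sample then reveals that clusters are present.

**Theorem 3.2.** *If $\tau\le n^{-1/s}$, $W\ge Cn$ and $L\ge C\log n$, then over estimators with architecture $(W,L)$,*

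$$\inf_{\hat g,\hat e}\ \sup_{\mu\in\mathcal P}\mathbb E D(\hat g,\hat e)\asymp\min\{1,\ \sqrt s\,n^{-1/s}+\sqrt k\,n^{-1/k}\}.$$

*The lower bound holds on $\mathcal Q$ for all finite $W$ and $L$.*

For $k\ge2s$, prescribing the architecture therefore squares the required sample size, up to factors depending on the dimensions. The latent exponents also persist when the target does not change with $n$.

**Theorem 3.3.** *For every sequence of estimators and every positive sequence $\gamma_n\to0$, there is a single $\mu\in\mathcal Q$ such that*

$$\limsup_{n\to\infty}\frac{\mathbb E D(\hat g_n,\hat e_n)}{\gamma_n\,n^{-2/k}}=\infty .$$

*If the estimators have deterministic architectures $(W_n,L_n)$, the same holds with $n^{-1/k}$ in place of $n^{-2/k}$.*

The hard targets have large densities. A known density bound helps, provided the encoder is large enough to use it.

**Theorem 3.4.** *Let $k>s$, $\tau\le n^{-1/s}$, $\Lambda\ge1$ and $m=n^{\lceil k/s\rceil}$.*

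1. *Networks of width $Cm$ and depth $C\log(m\Lambda)$ attain risk at most $C\sqrt k\,n^{-1/s}$ on $\mathcal Q_\Lambda$.*
2. *If $Cdk^{3/2}n(W+1)^L\le\Lambda^{1/d}$, every estimator with architecture $(W,L)$ has risk at least $c\,n^{-1/k}$ at some $\mu\in\mathcal Q_\Lambda$.*

Our construction needs neither bounded support nor knowledge of $s$ or $\nu$. To state the general result, define

$$\phi_\mu(\epsilon,n)=\inf_{F\text{ finite}}\Big\{\sqrt{|F|/n}+\mu\big(\operatorname{dist}(\cdot,F)>\epsilon\big)\Big\},\qquad \Psi_\mu(n)=\int_0^1\phi_\mu(\epsilon,n)\,d\epsilon .$$

The empty set is allowed, so $n^{-1/2}\le\phi_\mu\le1$.

**Theorem 3.5.** *Let $n\le m\le n^2$. There is a randomized procedure using only $n$ draws from $\mu$ and $m$ draws from $\nu$ such that, for all atomless $\mu$ and $\nu$,*

$$\mathbb E D(\hat g,\hat e)\le C\big(\Psi_\mu(n)+\Psi_\nu(m)\big).$$

*Its output is an exact solution of (2.1) consisting of ReLU networks of width at most $Cm$. The generator has depth at most $C\log m$. The encoder has depth at most $C\log(m\Gamma)$, where $\Gamma$ is the ratio of the largest to the smallest distance in a random one-dimensional projection of the data. If $m=n$, both depths are at most $C\log n$.*

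By Lemma A.1, a finite fourth moment gives $\Psi_\mu(n)=O(n^{-1/\max\{d,3\}})$. This covers the unbounded targets of Liu et al. (2021). The same lemma gives $\Psi_\mu(n)=O(n^{-1/s})$ for every $s$ above the upper Wasserstein dimension of $\mu$, which is the dimension used by Chakraborty and Bartlett (2024).

**Corollary 3.6.** *Let $d,k\ge3$ and $n,m\ge4$. Suppose that $\mu$ and $\nu$ are unknown absolutely continuous distributions on $[0,1]^d$ and $[0,1]^k$, observed through $n$ and $m$ draws. Up to universal constants, the minimax risk is*

$$\min\Big\{1,\ \sqrt d\,\min\{n,m^2\}^{-1/d}+\sqrt k\,\min\{m,n^2\}^{-1/k}\Big\}.$$

In particular, latent draws beyond $n^2$ never improve this rate.

## 4 Approximation and stochastic errors

This section constructs and analyzes the estimator. Here $n\ge2$ and $m=Kn$ for an integer $K\ge1$. We use $2n$ draws from $\mu$ and $2m$ draws from $\nu$, both atomless. Appendix C converts to the sample sizes of Theorem 3.5.

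### 4.1 Decomposition of the error

View $[m]$ as $K$ *rows*, each of $n$ consecutive integers. We will construct

- codewords $a_0,\dots,a_{n-1}\in\mathbb R^d$ and $b_0,\dots,b_{m-1}\in\mathbb R^k$;
- rank maps $r:\mathbb R^d\to[n]$ and $r':\mathbb R^k\to[m]$;
- a hash $J:\mathbb R^d\to[K]$.

Set

$$t(x)=nJ(x)+r(x),\qquad e(x)=b_{t(x)},\qquad g(z)=a_{r'(z)\bmod n},\qquad y(j)=(a_{j\bmod n},b_j).$$

The generator runs through all data codewords once in every row. The encoder chooses a row by hashing and a position in that row by rank. For networks $\hat g,\hat e$ approximating $g,e$, define

- the quantization error $\mathcal E_1=\mathbb E_X\rho(X,a_{r(X)})+\mathbb E_Z\rho(Z,b_{r'(Z)})$;
- the network error $\mathcal E_2=\mu(\hat e\ne e)+\nu(\hat g\ne g)$;
- the latent stochastic error $\mathcal E_3=d_{\mathcal F^1}(y_\#r'_\#\nu,\ y_\#u_m)$;
- the data stochastic error $\mathcal E_4=d_{\mathcal F^1}(y_\#t_\#\mu,\ y_\#u_m)$.

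**Lemma 4.1.** $D(\hat g,\hat e)\le2\mathcal E_1+2\mathcal E_2+\mathcal E_3+\mathcal E_4$.

*Proof.* Replacing $(\hat g,\hat e)$ by $(g,e)$ costs at most $2\mathcal E_2$. We have

$$(X,e(X))-y(t(X))=(X-a_{r(X)},0),\qquad (g(Z),Z)-y(r'(Z))=(0,Z-b_{r'(Z)}).$$

Every $f\in\mathcal F^1$ is 2-Lipschitz for $\rho$. So passing to the laws of $y(t(X))$ and $y(r'(Z))$ costs at most $2\mathcal E_1$. The triangle inequality through $y_\#u_m$ finishes the proof. ∎

### 4.2 Approximation errors

#### 4.2.1 The quantization error $\mathcal E_1$

Draw a uniform unit vector $\theta$ and write $\bar x=\langle\theta,x\rangle$. By Fubini's theorem $\mathbb P(\bar X=\bar X')=0$, so $\bar X$ is atomless for almost every $\theta$. Fix such a $\theta$, and do the same in the latent space.

For a signed measure $\xi$ on $[n]$, let $\|\xi\|_N$ be the maximum of $\sum_I|\xi(I)|$ over families of at most $N$ disjoint intervals. Splitting a family into groups of size at most $N$ gives

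$$\|\xi\|_{N'}\le(1+N'/N)\|\xi\|_N.\tag{4.1}$$

Call the first $n$ data draws the *pilot*, and put $\epsilon_l=4^{-l}$ for $l\ge0$.

**Lemma 4.2.** *From the $2n$ draws one can compute codewords $a_i$, a map $r$, and successively finer partitions $\mathcal I_0,\mathcal I_1,\dots$ of $[n]$ into intervals. For some deterministic numbers $p_l$ with $\sum_l\epsilon_lp_l\le C\Psi_\mu(n)$, they satisfy the following.*

1. *$\mathbb E\rho(X,a_{r(X)})\le C\Psi_\mu(n)$.*
2. *On each interval of $\mathcal I_l$, the codewords have diameter at most $16\epsilon_l$.*
3. *One can designate at most $N_l$ intervals of $\mathcal I_l$ as good so that the others have expected total $u_n$-mass at most $2p_l$. Here $N_l\ge1$ is a function of the pilot and $\mathbb EN_l\le3np_l^2$.*
4. *For every $N\ge1$, $\mathbb E\big[\|r_\#\mu-u_n\|_N\mid\text{pilot}\big]\le C\sqrt{N/n}$.*

The designation of good intervals depends on $\mu$ and is used only in the analysis.

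*Proof.* **Construction.** Scan the pilot in the order drawn. Put a point in $S_l$ if it is more than $\epsilon_l$ away from all points already in $S_l$. Give each point of $S_{l+1}$ a parent, namely the earliest point of $S_l$ within distance $6\epsilon_l$. For large $l$, the set $S_l$ is the whole pilot and each point is its own parent.

Every pilot point thus has an ancestor in $S_l$, at distance at most $6\sum_{j\ge l}\epsilon_j=8\epsilon_l$. Pilot points with the same ancestor in $S_l$ form a *cluster* of level $l$. List the pilot as $o_1,\dots,o_n$ in depth-first order, so that every cluster is consecutive.

Let $\iota(x)$ be the index of the pilot point nearest to $x$, taking the largest index in a tie. Assign $x$ to the clusters of $o_{\iota(x)}$. Compare points lexicographically by $(\iota(x),\bar x)$, and write $\preceq$ for this order. Almost surely the other $n$ draws can be listed as $x_0\prec\dots\prec x_{n-1}$. Define

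$$a_i=o_{\iota(x_i)},\qquad r(x)=\#\{1\le i\le n-1:x_i\preceq x\}.$$

Let $\mathcal I_l$ group the indices $i$ according to the level-$l$ cluster of $x_i$. These are nested interval partitions, and part 2 holds.

**Part 3.** Choose a set $F_l$ whose value $p_l$ in the definition of $\phi_\mu(\epsilon_l/2,n)$ is at most $\min\{1,2\phi_\mu(\epsilon_l/2,n)\}$. Since $\phi_\mu$ is nonincreasing in $\epsilon$, we have $\sum_l\epsilon_lp_l\le C\Psi_\mu(n)$.

Call the first $n_l=\lceil np_l\rceil\le2np_l$ pilot draws *early*. Call a level-$l$ cluster, and its interval, good if its ancestor in $S_l$ is early. Let $N_l$ count the early points of $S_l$. A ball of radius $\epsilon_l/2$ contains at most one point of $S_l$, so

$$\mathbb EN_l\le|F_l|+n_l\,\mu\big(\operatorname{dist}(\cdot,F_l)>\epsilon_l/2\big)\le3np_l^2.$$

Call $x$ *regular* if it is within $\epsilon_l$ of an early point. A ball of mass $p$ contains $X$ but no early point with probability $p(1-p)^{n_l}\le1/n_l$. Applying this to the balls of radius $\epsilon_l/2$ around $F_l$ gives

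$$\mathbb P(X\text{ is not regular})\le p_l+|F_l|/n_l\le2p_l.$$

If $x$ is regular, then $o_{\iota(x)}$ is within $2\epsilon_l$ of an early point, and hence within $3\epsilon_l$ of an early point of $S_l$. Its ancestor in $S_{l+1}$ is within $5\epsilon_l$ of that point, and therefore has an early parent. So regular points belong to good clusters. Applying this to the second half of the sample proves part 3.

**Part 1.** Among the $n+1$ points $X,x_0,\dots,x_{n-1}$, at most $N_l$ are the $\preceq$-first point of a good cluster. By exchangeability, $X$ is such a point with probability at most $\mathbb EN_l/(n+1)\le3p_l$.

If $X$ is regular and is not first, some $x_i$ in its cluster satisfies $x_i\preceq x_{r(X)}\preceq X$. Then $x_{r(X)}$ belongs to the same cluster. Consequently

$$\mathbb P\big(\|X-a_{r(X)}\|>17\epsilon_l\big)\le5p_l .$$

Integrating this tail bound proves part 1.

**Part 4.** We use the standard VC inequality: for a class of sets of VC dimension at most $V$, the expected uniform deviation of an $n$-point empirical measure is at most $C\sqrt{V/n}$ (Devroye and Lugosi, 2001, Chapters 3–4).

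Given the pilot, the order $\preceq$ is fixed, and unions of $N$ order intervals have VC dimension at most $2N$. The map $r$ is monotone and sends the empirical measure of the $x_i$ to $u_n$. Separating the intervals with positive and negative discrepancy shows that $\|r_\#\mu-u_n\|_N$ is at most twice the uniform deviation over these unions. ∎

Apply the lemma also to the $2m$ latent draws. This gives $b_j$, $r'$, $\mathcal I'_l$, $p'_l$ and $N'_l$. Part 1 yields

$$\mathbb E\mathcal E_1\le C\big(\Psi_\mu(n)+\Psi_\nu(m)\big).\tag{4.2}$$

#### 4.2.2 The hash and the network error $\mathcal E_2$

Let $\Delta$ and $R$ be the smallest and largest distances among $\bar x_0,\dots,\bar x_{n-1}$. Let $\delta>0$ be a scale, possibly depending on the data, such that

$$\mathbb P\big(|\bar X-\bar X'|<\delta\big)\le6/m.\tag{4.3}$$

The probability includes the randomness of $\delta$. Given the samples, draw $\alpha$ uniformly from $[0,m/\delta]$ and, independently, $\beta$ uniformly from $[0,1]$. Define

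$$h(x)=2\operatorname{dist}(\alpha\bar x+\beta,\mathbb Z),\qquad J(x)=\min\{\lfloor Kh(x)\rfloor,K-1\}.$$

The numbers $\alpha,\beta$ are drawn once, during training, so the resulting encoder is deterministic.

**Lemma 4.3.** *There are ReLU networks $\hat g,\hat e$ of width at most $Cm$ with $\mathbb E\mathcal E_2\le11/n$. Their depths are at most $C\log m$ and $C\log(m+mR/\delta)$, respectively. If $K=1$, both depths are at most $C\log m$.*

The proof is in Appendix B.

### 4.3 Stochastic errors

The first lemma shows that $\delta=\Delta$ satisfies (4.3) whenever $m\le n^2$, for every atomless target.

**Lemma 4.4.** $\mathbb P(|\bar X-\bar X'|<\Delta)\le6/n^2$.

*Proof.* Among $n+2$ distinct real numbers, call a pair *tight* if its distance is smaller than that of every pair disjoint from it. Any two tight pairs intersect, so the tight pairs form a triangle or a star.

A star has at most three leaves. Otherwise, take the leaf farthest from the center. Two of the other leaves lie on the same side of the center, and their distance is smaller than that from the center to the farthest leaf. This contradicts tightness.

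So at most three pairs are tight. The event in the lemma says that $\{\bar X,\bar X'\}$ is tight among $n+2$ i.i.d. numbers. By exchangeability, its probability is at most $3/\binom{n+2}2$. ∎

The next lemma is the main step. It shows that $t$ obeys the bound that Lemma 4.2 gives for ranks computed from $m$ observations.

**Lemma 4.5.** *Assume (4.3). Let $\mathcal G$ be a family of at most $N$ disjoint intervals of $[m]$, each contained in a row. Suppose that $\mathcal G$ is determined by the samples and that $N\ge K$ is determined by the two pilots. Then*

$$\mathbb E\sum_{I\in\mathcal G}|t_\#\mu(I)-u_m(I)|\le C\sqrt{\mathbb EN/m}.$$

*Proof.* Let $\xi=r_\#\mu-u_n$ and $P_0=\mathbb E_{\alpha,\beta}\,t_\#\mu$. For each $x$, the variable $J(x)$ is uniform on $[K]$. Hence $(P_0-u_m)(nj+i)=\xi(i)/K$. Let $N^{(j)}$ count the intervals in row $j$, and put $N^*=\lceil N/K\rceil\le2N/K$. By (4.1),

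$$\sum_{I\in\mathcal G}|P_0(I)-u_m(I)|\le\frac1K\sum_{j\in[K]}\|\xi\|_{N^{(j)}}\le2\|\xi\|_{N^*}.$$

By Lemma 4.2(4) and Jensen's inequality, the expectation is at most $C\sqrt{\mathbb EN/m}$.

It remains to compare $t_\#\mu$ with $P_0$. Condition on the samples, and let $|\bar x-\bar x'|\ge\delta$. Modulo 1, the variable $\alpha\bar x+\beta$ is uniform and independent of $\alpha$. The difference $\alpha(\bar x'-\bar x)$ is uniform on an interval of length at least $m$. Modulo 1 it is therefore within $1/m$ of uniform in total variation. So the law of $(t(x),t(x'))$ is within $1/m$ of the product of its marginals.

The sum $\sum_{I}\operatorname{Cov}(\mathbf 1_{t(x)\in I},\mathbf 1_{t(x')\in I})$ is the difference between the probabilities of one event under these two laws. It is thus at most $1/m$ for such pairs, and at most 1 for all pairs. Integrating over $x$ and $x'$ and using (4.3) gives

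$$\mathbb E\sum_{I\in\mathcal G}\big(t_\#\mu(I)-P_0(I)\big)^2\le\frac1m+\mathbb P\big(|\bar X-\bar X'|<\delta\big)\le\frac7m.$$

By Cauchy–Schwarz, $\mathbb E\sum_I|t_\#\mu(I)-P_0(I)|\le\sqrt{7\,\mathbb EN/m}$. ∎

**Lemma 4.6.** *Under (4.3), $\mathbb E\mathcal E_3+\mathbb E\mathcal E_4\le C(\Psi_\mu(n)+\Psi_\nu(m))$.*

*Proof.* Copy $\mathcal I_l$ into each row, and let $\mathcal J_l$ be the common refinement of this partition and $\mathcal I'_l$. The partitions $\mathcal J_l$ are nested. On each interval of $\mathcal J_l$, the points $y(j)$ have diameter at most $32\epsilon_l$.

Let $\mathcal G_l\subset\mathcal J_l$ consist of the nonempty intersections of two good intervals. Each shares its left endpoint with one of those two intervals, so $|\mathcal G_l|\le KN_l+N'_l$. The counts add rather than multiply, which is why the sum of the dimensions does not appear in our rates. The union $B_l$ of the remaining intervals satisfies $\mathbb Eu_m(B_l)\le2p_l+2p'_l$.

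For $f\in\mathcal F^1$ and $j\in I\in\mathcal J_l$, put $f_l(j)=f(y(\min I))$, and let $f_{-1}=0$. Then $f_l\to f\circ y$. The difference $f_l-f_{l-1}$ is constant on the intervals of $\mathcal J_l$ and is bounded by $128\epsilon_l$. For any probability measure $P$ on $[m]$, it follows that

$$
\begin{aligned}
d_{\mathcal F^1}(y_\#P,y_\#u_m)&\le128\sum_l\epsilon_l\sum_{I\in\mathcal J_l}|P(I)-u_m(I)|\\
&\le256\sum_l\epsilon_l\Big(u_m(B_l)+\sum_{I\in\mathcal G_l}|P(I)-u_m(I)|\Big).
\end{aligned}
$$

The second line uses $P(B_l)\le u_m(B_l)+\sum_{I\in\mathcal G_l}|P(I)-u_m(I)|$.

For $P=r'_\#\nu$ apply Lemma 4.2(4), conditionally on both pilots. For $P=t_\#\mu$ apply Lemma 4.5. In both cases the sum over $\mathcal G_l$ has expectation at most

$$C\sqrt{\mathbb E(KN_l+N'_l)/m}\le C(p_l+p'_l).$$

Summing over $l$ completes the proof. ∎

**Remark 1.** A stochastic encoder can draw $J$ afresh for each input. The law of $t(X)$ is then exactly $P_0$, so (4.3) is unnecessary and $m$ can be arbitrarily large. The risk becomes at most $C\Psi_\mu(n)$ under Assumption 1. The term $n^{-2/k}$ is therefore the cost of a deterministic encoder.

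## 5 Related work

The closest results are those of Liu et al. (2021) and Chakraborty and Bartlett (2024). We take the loss and the idea of matching the two samples exactly from the former. Our upper bound improves the Dudley-distance exponents of both papers and does not require a smooth solution to exist. Our lower bounds concern classes without that smoothness assumption.

The term $n^{-1/s}$ is classical. The multiscale argument and the use of covers that omit a small mass go back to Dudley (1969) and Weed and Bach (2019). Singh and Póczos (2018) give corresponding minimax lower bounds. Huang et al. (2022) obtain intrinsic-dimension rates for unidirectional GANs. Hierarchies of nets and the interval norm $\|\cdot\|_N$ are standard tools.

The variance calculation in Lemma 4.5 follows the leftover hash lemma (Impagliazzo et al., 1989). The sawtooth network and the counting of affine pieces are from Telgarsky (2016). Bailey and Telgarsky (2018) use sawtooth maps to increase the dimension of a known noise distribution. In our problem the input distribution is unknown, and the frequency of the sawtooth must be learned.

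Birthday arguments are standard in distribution testing (Batu et al., 2000), and Arora and Zhang (2017) use collisions to estimate the support size of trained GANs. Arora et al. (2017) use an encoder that extracts noise from its input to fool discriminators of limited capacity. Our encoder also extracts noise, but it assumes no noise model and matches the joint distributions against all bounded Lipschitz functions. To our knowledge, the exponent $2/k$ and the gap between prescribed and data-dependent architectures are new.

## 6 Conclusion

The minimax exponent for bidirectional learning is $1/\max\{s,k/2\}$. With a prescribed encoder architecture it is $1/\max\{s,k\}$. For data sufficiently close to a low-dimensional set, this answers the question of Liu et al. (2021): the ambient dimension can be removed entirely, while the latent dimension cannot.

Our upper bounds apply to a particular solution of (2.1). They do not cover every solution or the output of gradient descent. The networks are larger than those of Liu et al., and their weights and outputs are not clipped. The optimal rates under weight constraints and under smoother evaluation classes are not determined here.

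# Appendix

Appendices A–C complete the upper bound. Appendix D proves the lower bounds, and Appendix E combines them.

## A Bounds on $\Psi$

Let $\mathcal N_\epsilon(\mu,p)$ be the least number of $\epsilon$-balls that cover mass at least $1-p$. The upper Wasserstein dimension $d^*(\mu)$ of Weed and Bach (2019) is the infimum of the real numbers $s>2$ for which

$$\limsup_{\epsilon\to0}\frac{\log\mathcal N_\epsilon(\mu,\epsilon^{s/(s-2)})}{\log(1/\epsilon)}\le s.$$

**Lemma A.1.**

1. *If $\mu\in\mathcal P$, then $\Psi_\mu(n)\le6\sqrt s\,n^{-1/s}+4\tau$.*
2. *If a distribution $\nu$ on $\mathbb R^k$ has $\mathbb E\|Z\|^4\le M^4$ with $M\ge1$, then $\Psi_\nu(m)\le CM\,m^{-1/\max\{k,3\}}$.*
3. *For every real $s>d^*(\mu)$, $\Psi_\mu(n)=O(n^{-1/s})$, with a constant depending on $\mu$ and $s$.*

*Proof.* We use $\int_0^\infty\min\{1,(a/\epsilon)^p\}\,d\epsilon=ap/(p-1)$ for $p>1$.

For part 1, let $F$ be an $\epsilon/2$-cover of $\mathcal M$. Markov's inequality gives

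$$\phi_\mu(\epsilon,n)\le\min\big\{1,(2\sqrt s\,n^{-1/s}/\epsilon)^{s/2}\big\}+\min\big\{1,(2\tau/\epsilon)^2\big\}.$$

Now integrate, using $s\ge3$.

For part 2, put $k'=\max\{k,3\}$ and $\epsilon_*=Mm^{-1/k'}$. For $\epsilon=v\epsilon_*\le1$ with $v\ge1$, cover the centered ball of radius $Mv^{2/7}$ by at most $(3Mv^{2/7}/\epsilon)^{k'}$ balls of radius $\epsilon$. Then

$$\phi_\nu(\epsilon,m)\le\min\big\{1,(3v^{-5/7})^{k'/2}\big\}+v^{-8/7}\le3^{3/2}v^{-15/14}+v^{-8/7}.$$

The right side is integrable on $[1,\infty)$, so $\Psi_\nu(m)\le C\epsilon_*$.

For part 3, note that $s/(s-2)$ decreases in $s$. The definition of $d^*$ therefore gives $\phi_\mu(\epsilon,n)\le n^{-1/2}\epsilon^{-s/2}+\epsilon^{s/(s-2)}$ for all small $\epsilon$. Both terms equal $n^{-1/s}$ at $\epsilon=n^{-(s-2)/s^2}$. By monotonicity, for large $n$ and all $\epsilon\le1$,

$$\phi_\mu(\epsilon,n)\le\min\{1,n^{-1/2}\epsilon^{-s/2}\}+2n^{-1/s}.$$

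Integrating proves the claim. ∎

## B Proof of Lemma 4.3

Write $\operatorname{ramp}(u)=\sigma(u)-\sigma(u-1)$. Any scalar can be carried through a layer as $\sigma(u)-\sigma(-u)$.

**The nearest pilot point.** The indices of the nearest points are those that maximize $\ell_i(x)=2\langle x,o_i\rangle-\|o_i\|^2$. Let $\gamma(x)$ be the smallest positive value of $\max_j\ell_j(x)-\ell_i(x)$, or 1 if there is none. Put $\gamma_*=\min_i\gamma(x_i)>0$. Whenever $\gamma(x)\ge\gamma_*$,

$$\iota(x)=\max_i\{i+n\ell_i(x)/\gamma_*\}-\max_i\{n\ell_i(x)/\gamma_*\}.$$

Binary trees of maxima compute the right side with width $Cn$ and depth $C\log n$.

**The rank.** Let $v=\min_i\bar x_i$ and $\kappa(x)=\iota(x)+(\bar x-v)/(2R)$. Suppose that

$$\gamma(x)\ge\gamma_*,\qquad \bar x\in[v,v+R],\qquad \min_i|\bar x-\bar x_i|\ge\Delta.\tag{B.1}$$

Then $\kappa$ orders $x$ and the $x_i$ as $\preceq$ does, and $|\kappa(x)-\kappa(x_i)|\ge\Delta/(2R)$ for all $i$. Hence

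$$r(x)=\sum_{i=1}^{n-1}\operatorname{ramp}\big(2R(\kappa(x)-\kappa(x_i))/\Delta\big).$$

Consider the $n+1$ points $X,x_0,\dots,x_{n-1}$. The three conditions in (B.1) fail at $X$ only if, respectively, $X$ is the unique minimizer of $\gamma$, has an extreme projection, or belongs to every closest pair of projections. At most one, two and two points have these properties. By exchangeability, (B.1) fails with probability at most $5/(n+1)$. The same construction computes $r'(Z)$ except with probability $5/(m+1)$.

**The hash.** For $\bar x\in[v,v+R]$, subtracting a fixed integer from $\alpha\bar x+\beta$ gives a number $u\in[0,2^p]$, where $p=\lceil\log_2(1+mR/\delta)\rceil$. Let $T(u)=2\sigma(u)-4\sigma(u-\frac12)$ be the tent map. Then $h(x)=T^{\circ(p+1)}(2^{-p}u)$.

The sum $\sum_{j=1}^{K-1}\operatorname{ramp}(n(Kh(x)-j))$ equals $J(x)$ unless $Kh(x)\in[j,j+1/n)$ for some $1\le j<K$. Since $h(x)$ is uniform on $[0,1]$, this has probability at most $1/n$. If $K=1$, the hash is omitted.

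**The codewords.** The maps $j\mapsto b_j$ and $j\mapsto a_{j\bmod n}$ on $[m]$ have piecewise linear interpolants, each computed by one hidden layer of at most $m$ units.

Composing these networks gives the stated sizes. The failure probabilities sum to at most $11/n$. ∎

## C Proof of Theorem 3.5

Put $n'=\lfloor n/2\rfloor$, $K=\min\{n',\lfloor m/(2n')\rfloor\}$ and $m'=Kn'$. Then $n'\ge n/3$ and $m/9\le m'\le\min\{m/2,n'^2\}$. Also $K=1$ when $m=n$.

Apply Section 4 with $(n',m')$ and $\delta=\Delta$. Lemma 4.4 gives (4.3), and $R/\Delta\le\Gamma$. By (4.2) and Lemmas 4.1, 4.3 and 4.6,

$$\mathbb ED(\hat g,\hat e)\le C\big(\Psi_\mu(n')+\Psi_\nu(m')+1/n\big)\le C\big(\Psi_\mu(n)+\Psi_\nu(m)\big).$$

The last step uses $\Psi_\mu(n')\le\sqrt{n/n'}\,\Psi_\mu(n)$, its analogue for $\nu$, and $\Psi_\mu(n)\ge n^{-1/2}$.

To obtain an exact solution, let $\Delta_0$ be the smallest distance among $\bar X_1,\dots,\bar X_n$. Replace $\hat e$ by

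$$x\mapsto\hat e(x)+\sum_{i=1}^n\big(Z_i-\hat e(X_i)\big)\,\sigma\big(1-|\bar x-\bar X_i|/\Delta_0\big).$$

This network sends $X_i$ to $Z_i$. By the closest-pair argument of Appendix B, it differs from $\hat e$ at $X$ with probability at most $2/(n+1)$. Modify $\hat g$ in the same way at $Z_1,\dots,Z_n$. The risk increases by at most $8/(n+1)$, and the size bounds change only by constant factors. ∎

## D Lower bounds

Regard $\mathcal X$ as a torus, with addition $\oplus$ modulo its side lengths. Let $U\sim\lambda$. Fix $N\ge2n$, $\eta\in(0,1]$, $w\in(0,1]$ and $\mu_0\in\mathcal Q$. Draw centers $\zeta_1,\dots,\zeta_N$ independently from $\lambda$, and set

$$\mu=(1-w)\mu_0+\frac wN\sum_{a=1}^N\operatorname{Law}(\zeta_a\oplus\eta U\mid\zeta_a).\tag{D.1}$$

This target belongs to $\mathcal Q$. If $w=1$, its density is at most $\eta^{-d}$.

Generate the sample from independent uniform labels $A_i\in\{1,\dots,N\}$ and independent $U_i\sim\lambda$. With probability $w$ put $X_i=\zeta_{A_i}\oplus\eta U_i$, and otherwise draw $X_i$ from $\mu_0$.

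Let $\mathcal H$ be the information in the labels, the sample and the estimator's seed. Let $\mathcal U$ be the set of unused labels. Then $|\mathcal U|\ge N/2$, and given $\mathcal H$, the centers with labels in $\mathcal U$ are still independent with law $\lambda$. We bound the risk averaged over the centers, so each bound holds for at least one choice of centers.

The volume $v_k$ of the unit ball in $\mathbb R^k$ satisfies $v_k\le(18/k)^{k/2}$.

**Lemma D.1.** *Let Assumption 1 hold, and fix $\mu_0$ and $w$.*

1. *Every estimator has risk at least $cw^2\min\{1,\sqrt k\,n^{-2/k}\}$ at some target of the form (D.1).*
2. *Every estimator with architecture $(W,L)$ has risk at least $cw^2\min\{1,\sqrt k\,n^{-1/k}\}$ at some such target. For $w=1$, one can take $\eta^{-1}\le Cdk^{3/2}n(W+1)^L$.*

*Proof.* Let $H=4\sqrt k/w$, and let $\Pi$ be the projection onto $[-H,H]^k$. By Markov's inequality, $\nu$ has mass at most $w/8$ outside this cube. Put

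$$\epsilon=\min\Big\{1,\Big(\frac{w}{8Nv_k}\Big)^{1/k}\Big\}\ge\frac w{34}\min\{1,\sqrt k\,N^{-1/k}\}.$$

For a measurable encoder $e$, define

$$\omega_\eta(e)=\iint\rho\big(\Pi e(\zeta\oplus\eta u),\Pi e(\zeta)\big)\,d\lambda(\zeta)\,d\lambda(u).$$

Consider the test function

$$f(x,z)=\sigma\Big(\epsilon-\min_{a\le N}\|\Pi z-\Pi\hat e(\zeta_a)\|\Big).$$

Both $f$ and $-f$ belong to $\mathcal F^1$. Since the density of $\nu$ is at most 1,

$$\mathbb E_Zf(\hat g(Z),Z)\le\epsilon\,(w/8+Nv_k\epsilon^k)\le w\epsilon/4.$$

On the data side, keep only the clusters with unused labels. Since $f\ge0$ and $\epsilon\le1$,

$$\mathbb E_Xf(X,\hat e(X))\ge\frac wN\sum_{a\in\mathcal U}\Big[\epsilon-\mathbb E_U\rho\big(\Pi\hat e(\zeta_a\oplus\eta U),\Pi\hat e(\zeta_a)\big)\Big].$$

The encoder is determined by $\mathcal H$. Averaging over the unused centers therefore gives

$$\mathbb E[D(\hat g,\hat e)\mid\mathcal H]\ge w\big(\epsilon/4-\omega_\eta(\hat e)\big).\tag{D.2}$$

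**Part 1.** Take $N=n^2$. The event $G$ that all labels are distinct has probability at least $1/2$. Given $G$, and averaging over the centers, the sample is i.i.d. from $(1-w)\mu_0+w\lambda$. In particular, the conditional law of the sample and seed does not depend on $\eta$.

For every measurable $e$, continuity of translation in $L^1(\lambda)$ gives $\omega_\eta(e)\to0$ as $\eta\to0$. By dominated convergence, $\mathbb E[\omega_\eta(\hat e)\mid G]\le\epsilon/8$ for small enough $\eta$. Since $D\ge0$, inequality (D.2) gives $\mathbb ED\ge w\epsilon/16$.

**Part 2.** Take $N=2n$. Along any line, a network in $\mathcal{NN}(W,L)$ has at most $(W+1)^L$ affine pieces, because each layer cuts each existing piece at most $W$ times. On each piece, a coordinate of $\Pi e$ has variation at most $2H$. Its variation around a coordinate circle of the torus, including the jump at the seam, is therefore at most $V=4H(W+1)^L$.

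Rotating a function of variation $V$ by a fraction at most $\eta$ of the circle changes it by at most $\eta V$ in mean absolute value. Shift one input coordinate at a time and sum over the output coordinates. This gives

$$\omega_\eta(e)\le dkV\eta\qquad\text{for all }e\in\mathcal{NN}(W,L).$$

With $\eta=\epsilon/(8dkV)$, inequality (D.2) gives $\mathbb ED\ge w\epsilon/8$. For $w=1$ we have $\epsilon\ge1/(68n)$, which yields the bound on $\eta^{-1}$. ∎

The same targets give the classical lower bound for the generator. We include it to track the constant.

**Lemma D.2.** *Every estimator has risk at least $c\min\{1,\sqrt s\,n^{-1/s}\}$ at some $\mu\in\mathcal Q$.*

*Proof.* Take $w=1$, $N=2n$ and $\epsilon=\min\{1,(4Nv_s)^{-1/s}\}$. Let $\pi$ be the projection onto the first $s$ coordinates, and use

$$f(x,z)=\sigma\Big(\epsilon-\min_{a\in\mathcal U}\|\pi x-\pi\zeta_a\|\Big).$$

For each fixed $(x,z)$, we have $\mathbb E[f(x,z)\mid\mathcal H]\le\epsilon Nv_s\epsilon^s\le\epsilon/4$. Since $\hat g$ is determined by $\mathcal H$, it follows that $\mathbb Ef(\hat g(Z),Z)\le\epsilon/4$.

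For $\zeta\sim\lambda$ we have $\mathbb E\|(\zeta\oplus\eta U)-\zeta\|\le2d\eta$. Hence $\mathbb Ef(X,\hat e(X))\ge\epsilon/2-2d\eta$. Taking $\eta=\epsilon/(16d)$ gives $\mathbb ED\ge\epsilon/8$. ∎

## E Proofs of Theorems 3.1–3.4 and Corollary 3.6

**Theorems 3.1 and 3.2.** For the upper bounds, apply Theorem 3.5 with $m=n^2$ and $m=n$, respectively, and use Lemma A.1 and $D\le2$. If $k\le2$, the latent term $C\sqrt k\,m^{-1/3}$ is absorbed by $C\sqrt s\,n^{-1/s}$. For the lower bounds, take the larger of the bounds in Lemma D.1, with $w=1$, and Lemma D.2. ∎

**Theorem 3.3.** The space $\mathcal Q$ is complete in total variation. The risk $\mathcal R_n(\mu)$ of the $n$th estimator is continuous on it, since

$$|\mathcal R_n(\mu)-\mathcal R_n(\mu')|\le2(n+1)\operatorname{TV}(\mu,\mu').$$

So for each integer $j\ge1$, the set

$$\mathcal C_j=\{\mu\in\mathcal Q:\mathcal R_n(\mu)\le j\gamma_nn^{-2/k}\text{ for all }n\ge4\}$$

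is closed. Given $\mu_0\in\mathcal Q$ and $w\in(0,1]$, choose $n$ with $j\gamma_n<cw^2$. Lemma D.1(1) gives a target outside $\mathcal C_j$ within distance $w$ of $\mu_0$. Thus $\mathcal C_j$ has empty interior.

By Baire's theorem, some $\mu$ belongs to no $\mathcal C_j$. This proves the first claim. The second follows in the same way from Lemma D.1(2). ∎

**Theorem 3.4.** For part 1, repeat Appendix C with $K=\lfloor m/(2n')\rfloor$, so that $m'\ge m/4$. Take $\theta$ to be the first coordinate vector and $\delta=1/(m'\Lambda)$. The variable $\bar X$ has density at most $\Lambda$ on $[0,1]$, so (4.3) holds with $m'$ in place of $m$, and $R\le1$. Lemma 4.3 gives the network sizes. Lemma A.1 bounds the risk by

$$C\big(\sqrt s\,n^{-1/s}+\sqrt k\,m^{-1/k}\big)\le C\sqrt k\,n^{-1/s}.$$

Part 2 is Lemma D.1(2) with $w=1$, because the target there has density at most $\eta^{-d}\le\Lambda$. ∎

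**Corollary 3.6.** The problem is symmetric under the exchange of $(\mu,d,n,e)$ and $(\nu,k,m,g)$. For the upper bound we may therefore assume $n\le m$. Apply Theorem 3.5 with $\min\{m,n^2\}$ latent draws, followed by Lemma A.1.

For the lower bound, fix $\nu$ to be uniform and regard the latent draws as part of the seed. Theorem 3.1 with $s=d$ and $\tau=0$ gives $c\min\{1,\sqrt d\,n^{-1/d}+\sqrt k\,n^{-2/k}\}$. By symmetry, $c\min\{1,\sqrt k\,m^{-1/k}+\sqrt d\,m^{-2/d}\}$ is also a lower bound. The larger of the two has the stated order. ∎
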